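# SMOOTHNESS THRESHOLDS AND MINIMAX EXPONENTS FOR AN UNKNOWN LINK IN VARYING-COEFFICIENT MODELS WITH FINITELY MANY CROSSING MONOTONE MEAN CURVES

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a generalized varying-coefficient model with unknown link and variance functions, a discrete covariate produces finitely many mean curves. We ask how many levels are needed to recover the link when the covariate effect changes sign. We assume an intercept, an increasing link, link and coefficient functions of Hölder smoothness $s>1$, and increasing mean curves that cross once, transversally. Two levels never suffice. For three levels, the slopes at the crossing determine an explicit number $\sigma>1$. The model is identified if $s>\sigma$ and, for almost all slopes, is not identified if $s<\sigma$. Above the threshold, and under standard sampling conditions, the local minimax $L^2$ rate is $n^{-(s-\sigma)/(2s+1)}$, up to an arbitrarily small power of $n$. Four or more levels give identification and the same formula with $\sigma=1$, and a bounded continuous covariate cannot improve this exponent. We also determine the exponent for every full factorial design in which all effects change sign once, at the same point.

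*Key words and phrases:* Carleman estimate, discrete covariates, generalized varying-coefficient models, identifiability, minimax rate, unknown link.

## 1. Introduction

Varying-coefficient models (Hastie and Tibshirani (1993)) let the effects of covariates $\mathbf X\in\mathbb R^d$ on a response $Y$ depend on an index variable $U$. Kuruwita, Kulasekera and Gallagher (2011) and Zhang, Li and Xia (2015) treated the link as unknown. Lin et al. (2022) also freed the variance function, and studied

$$
\mu=E(Y\mid \mathbf X,U)=g\{\mathbf X'\beta(U)\},\qquad \operatorname{Var}(Y\mid \mathbf X,U)=V(\mu), \tag{1.1}
$$

with $g$, $\beta$ and $V$ all unknown. For twice differentiable functions, they report the rate $n^{-2/5}$, and the rate $n^{-1/2}$ for linear functionals. Their covariates need not have a density. Identification enters through two high-level assumptions, their (A5) and (A7), which require a unique population root and boundedly invertible operators.

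Our question comes from two features of their loan data. One covariate, the number of credit cards, is discrete. One fitted coefficient, that of the downpayment ratio, changes sign. Suppose that both features belong to the same covariate. The regression function then consists of a few curves that cross. How many curves are needed to determine the link, and how accurately do they determine it?

The answer depends on smoothness in an unusual way. Let $X\in\{-1,0,1\}$ and $E(Y\mid X,U)=3U+XU$. We show that this regression function determines the link, up to location and scale, among three times differentiable models with an increasing link. It does not do so among twice differentiable ones. The transition occurs at the root $\sigma\approx2.91$ of $4^\sigma=2\cdot3^\sigma+2^\sigma$.

Two lines of work are related. In statistics, Horowitz and Mammen (2007) obtain the one-dimensional rate for an unknown monotone link in an additive model, assuming that the covariates have a joint density. Torgovitsky (2015) and D'Haultfœuille and Février (2015) identify nonseparable models from discrete instruments by iterating maps, for instance toward a crossing point. We borrow the idea of carrying information outward from a crossing.

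In the theory of functional equations, Zdun (1972), Ger and Sablik (1993), Paneah (2004) and Shalit (2005) prove uniqueness for Cauchy- and Jensen-type equations that hold only along a curve. Almira and Abu-Helaiel (2011) show that sufficiently smooth solutions of $f(x)+\sum_jf(a_jx)=0$ vanish, although nonzero continuous solutions exist. This is the closest precedent for our threshold. These results concern exact solutions and give no estimation rates.

We consider an increasing link, functions of smoothness $s>1$, and increasing mean curves with one common transversal crossing. For a single covariate, we show that two, three and four levels give three different answers. Two levels do not identify the model. Three levels give a threshold $\sigma>1$ and the local minimax exponent $(s-\sigma)_+/(2s+1)$. Four levels give $(s-1)/(2s+1)$, and further levels give no improvement. The upper bounds come from one weighted inequality for general finite designs, in which $\sigma$ is the value of an ellipsoid-fitting problem. To our knowledge, neither this inequality nor these rates have appeared before.

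Section 2 describes the model and an estimator. Section 3 states the results, Section 4 evaluates them in examples, and Section 5 discusses their limits. The proofs follow in the Supplementary Material.

## 2. Estimation with Finitely Many Covariate Values

### 2.1. Model formulation

We observe $n$ i.i.d. copies of $(Y,\mathbf X,U)$ from (1.1), where $U\in[-1,1]$ and $\mathbf X$ takes the values $x_1,\dots,x_m\in\mathbb R^d$, with $d\ge2$. The first component of $\mathbf X$ equals one. Call $z_j(u)=x_j'\beta(u)$ the *index curves*, and let $I$ be the smallest interval containing their values. A dot denotes a derivative.

For $s>0$ and $k=\lceil s\rceil-1$, the $C^s$ norm is the sum of the supremum norms of the derivatives of orders $0,\dots,k$ and the Hölder seminorm of order $s-k$ of the $k$th derivative. Fix $s>1$. Let $\Theta(s,L)$ consist of the pairs $\theta=(g,\beta)$, with $g:\mathbb R\to\mathbb R$, such that

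$$
|g(0)|\le L,\qquad \dot g\ge 1/L,\qquad \|\dot g\|_{C^{s-1}(\mathbb R)}\le L,\qquad \max_k\|\beta_k\|_{C^s[-1,1]}\le L,
$$

and

$$
\sum_{j=1}^m\int_{-1}^1 z_j(u)\,du=0,\qquad \sum_{j=1}^m\int_{-1}^1 z_j(u)^2\,du=1. \tag{2.1}
$$

Constraint (2.1) fixes the location and scale of the index. Put $\Theta(s)=\bigcup_L\Theta(s,L)$. We call $\theta$ *identified* if every $(\tilde g,\tilde\beta)\in\Theta(s)$ with the same regression function has $\tilde\beta=\beta$, and hence $\tilde g=g$ at all index values. Two parameters with the same regression function are compatible with the same $V$, so the variance restriction cannot separate them.

### 2.2. An estimator of $g(\cdot)$ and $\beta(\cdot)$

Split $[-1,1]$ into $B_n=\lceil(n/\log n)^{1/(2s+1)}\rceil$ equal bins. A *cell* consists of the observations with a given value of $\mathbf X$ and with $U$ in a given bin. Let $D_n(\theta)$ be the largest absolute cell average of the residuals $Y_i-g\{\mathbf X_i'\beta(U_i)\}$, over nonempty cells. Choose $\hat\theta=(\hat g,\hat\beta)\in\Theta(s,L)$ with

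$$
D_n(\hat\theta)\le\inf_{\Theta(s,L)}D_n+1/n. \tag{2.2}
$$

The choice can be made measurably from a countable set whose regression functions are uniformly dense. Fitting by local residual averages is a standard device; see Nemirovski (2000). The estimator requires no knowledge of $V$ or of the crossing.

### 2.3. The equation for a competing link

Let $\mathcal L=\{(x_j'b)_{j\le m}:b\in\mathbb R^d\}$, and let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $\mathcal L^\perp$. Define

$$
Rf(u)=\Pi\big(f\{z_1(u)\},\dots,f\{z_m(u)\}\big)'. \tag{2.3}
$$

Affine functions satisfy $Rf=0$. If $\tilde\theta$ has the same regression function as $\theta$, then $f=\tilde g^{-1}\circ g$ also satisfies $Rf=0$. Identification thus depends on whether this equation has other smooth solutions. The rate of estimation depends on how far its approximate solutions can be from affine.

## 3. Large-Sample Properties

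We use the following conditions, where $K$ is a fixed constant.

(C1) The points $x_j$ are distinct and span $\mathbb R^d$. The density of $(\mathbf X,U)$ with respect to counting measure times Lebesgue measure lies between $1/K$ and $K$.

(C2) $E(|Y|^k\mid\mathbf X,U)\le k!\,K^k$ for all integers $k\ge2$.

(C3) Every $\dot z_j$ is positive on $[-1,1]$. At some $u_*\in(-1,1)$, all the $z_j$ take the same value $z_*$. With $c_j=\dot z_j(u_*)$ and a suitable labeling, every $j<m$ satisfies $c_j<c_m$, and $z_j(u)\neq z_m(u)$ for $u\ne u_*$.

(C4) $x_m=\sum_{j<m}a_jx_j$ for some real numbers $a_j$, and $(c_j^k)_{j\le m}\notin\mathcal L$ for every integer $k$ with $2\le k<s$.

(C5) Given $(\mathbf X,U)$, the law of $Y$ is $P_\mu$, where $\{P_\mu\}$ is a known family indexed by its mean. The Kullback–Leibler divergence satisfies $\mathrm{KL}(P_\mu,P_\nu)\le K(\mu-\nu)^2$ for $\mu,\nu$ in a neighborhood of $g(I)$.

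With one covariate besides the intercept, (C3) says that the mean curves have positive slopes and that $\beta_2$ has exactly one zero, which is interior and simple. This is an open condition in $C^1$. With several covariates, a common crossing is a substantive restriction. Condition (C4) is verified for factorial designs in Proposition 1. Condition (C5) is used only for lower bounds. It covers normal, Bernoulli and Poisson responses with means away from the boundary.

Let $r_j=c_j/c_m$, and define the *critical exponent*

$$
\sigma=\sup\big\{p\ge1:\ x_j'Qx_j=r_j^{2p}\ \text{ for all } j,\ \text{for some positive semidefinite } Q\big\}. \tag{3.1}
$$

Thus, $p$ is feasible when the points $x_j/r_j^p$ lie on a centered, possibly degenerate, ellipsoid. The value $p=1$ is always feasible.

A design is *full factorial* if its support is $\{1\}\times\mathcal X_2\times\dots\times\mathcal X_d$, with every $|\mathcal X_k|\ge2$. For such a design, write $N=\sum_{k=2}^d(|\mathcal X_k|-1)$.

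**Proposition 1.** *Assume* (C1) *and* (C3).

*(i) Under* (C4), $\sigma<\infty$. *If also $m=d+1$, then $\sigma>1$, and $\sigma$ is the unique real root of*

$$
\sum_{j<m}|a_j|\,r_j^{\sigma}=1. \tag{3.2}
$$

*(ii) A full factorial design satisfies* (C4) *if $N\ge2$, and has $\sigma=1$ if $N\ge3$.*

**Theorem 1.** *Let $\theta\in\Theta(s)$, and assume* (C1), (C3) *and* (C4).

*(i) If $s>\sigma$, then $\theta$ is identified.*

*(ii) If $m=d+1$, $s<\sigma$, and $\log r_1,\dots,\log r_{m-1}$ are linearly independent over the rationals, then $\theta$ is not identified.*

The independence in (ii) holds for almost every value $b$ of $\dot\beta(u_*)$. Indeed, the linear forms $b\mapsto x_j'b$ are pairwise nonproportional. Hence, no nontrivial relation $\prod_{j<m}(x_j'b/x_m'b)^{k_j}=1$ with integer $k_j$ holds identically, and each of these countably many relations holds only on a null set.

For the rates, fix $\theta^0=(g^0,\beta^0)\in\Theta(s,L_0)$, with index range $I^0$, and let $L>L_0$. Let $\mathcal N_\eta$ be the set of $\theta\in\Theta(s,L)$ whose index curves pass through a common point and that satisfy

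$$
\sup_{[-1,1]}|\beta-\beta^0|+\sup_{I^0}|g-g^0|\le\eta .
$$

For $d=2$ and small $\eta$, the common point exists automatically if $\theta^0$ satisfies (C3). The norm $\|\cdot\|_2$ is taken over $[-1,1]$ for coefficients and over $I$ for links.

**Theorem 2.** *Assume* (C1) *and* (C2). *Let $\theta^0$ satisfy* (C3) *and* (C4), *with critical exponent $\sigma$.*

*(i) If $\sigma<p<s$, then there are $\eta,C>0$ such that the estimator* (2.2) *satisfies*

$$
\sup_{\theta\in\mathcal N_\eta}P_\theta\Big\{\|\hat\beta-\beta\|_2+\|\hat g-g\|_2>Cn^{-(s-p)/(2s+1)}\Big\}\to0 .
$$

*The convergence is also uniform over the distributions allowed by* (C1) *and* (C2).

*(ii) Assume* (C5) *at $\theta^0$. Let $p=1$, or let $m=d+1$, $1\le p\le s$ and $p<\sigma$. For every sufficiently small $\eta>0$, there is $c>0$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\theta\in\mathcal N_\eta}P_\theta\Big\{\|\check\beta-\beta\|_2\ge c\,n^{-(s-p)/(2s+1)}\Big\}>0,
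$$

*where the infimum is over all estimators. The same bound holds for estimators of $g$.*

We say that the *local minimax exponent* is $e\ge0$ if every rate $n^{-e'}$ with $0<e'<e$ is attainable uniformly on some $\mathcal N_\eta$, while no rate with $e'>e$ is attainable on any $\mathcal N_\eta$. Theorem 2 gives $e=(s-\sigma)_+/(2s+1)$ whenever $\sigma=1$ or $m=d+1$. For $s>\sigma$, this is the exponent for estimating a derivative of order $\sigma$ of a regression function (compare Stone (1982)). The two cases cover all full factorial designs with $N\ge2$.

**Corollary 1.** *Consider a full factorial design under* (C1), (C2) *and* (C5), *and let $\theta\in\Theta(s)$. Suppose that all $\dot z_j$ are positive, and that $\beta_2,\dots,\beta_d$ have a simple zero at the same point of $(-1,1)$ and no other zeros.*

*(i) If $N=1$ (one binary covariate), then $\theta$ is not identified.*

*(ii) If $N=2$ (one three-level covariate, or two binary covariates), then Theorem 1 applies with $m=d+1$ and with $\sigma>1$ given by* (3.2). *The local minimax exponent is $(s-\sigma)_+/(2s+1)$.*

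*(iii) If $N\ge3$, then $\theta$ is identified for every $s>1$. The local minimax exponent is $(s-1)/(2s+1)$.*

**Remark 1.** The lower bound with $p=1$ remains valid if $\mathbf X$ has any distribution on the convex hull of the $x_j$, provided that $U$ has a bounded density. Thus, a covariate that fills an interval has no better exponent than one with four levels spanning that interval. For $s=2$, the exponent is at most $1/5$, so the rate $n^{-2/5}$ cannot hold locally uniformly.

**Remark 2.** Integrating does not restore the root-$n$ rate. For $p<s$, the proof of Theorem 2(ii) produces a nonzero function $b:[-1,1]\to\mathbb R^d$ such that the same lower bound holds for $\int\omega'\beta$ whenever $\omega\in L^2$ and $\int\omega'b\ne0$.

The last result shows what three levels give when the number of sign changes is not one.

**Theorem 3.** *Let $d=2$, $m=3$ and $\theta\in\Theta(s)$, for any $s>1$. Assume* (C1) *and* (C2), *and that all $\dot z_j$ are positive.*

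*(i) If $\beta_2$ has no zero, then $\theta$ is not identified.*

*(ii) Let $u_1<u_2$ be consecutive zeros of $\beta_2$, both simple, and let $J=[\beta_1(u_1),\beta_1(u_2)]$. Then there are random increasing affine maps $\ell_n$ such that*

$$
\sup_{z\in J}\big|\hat g\{\ell_n(z)\}-g(z)\big|=O_p\big\{(\log n/n)^{s/(2s+1)}\log n\big\}.
$$

Between two crossings, three levels therefore recover the shape of the link at the one-dimensional rate, up to logarithms, for every $s>1$.

## 4. Examples

**Example 1.** (*Three equally spaced levels*). Here $x_3=2x_2-x_1$, and (3.2) becomes $c_3^\sigma=2c_2^\sigma+c_1^\sigma$, with $c_2=(c_1+c_3)/2$. Because

$$
c_3^2-2c_2^2-c_1^2=\tfrac12(c_3-3c_1)(c_3+c_1),
$$

we have $\sigma<2$ exactly when $c_3>3c_1$. In the setting of Corollary 1 with $s=2$, a polynomial rate is therefore attainable if and only if the steepest mean curve is more than three times as steep as the flattest at the crossing. This ratio can be read from the regression function. As $c_3/c_1\to1$, the threshold $\sigma$ tends to infinity.

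**Example 2.** (*Two binary covariates*). Equation (3.2) becomes $c_4^\sigma=c_1^\sigma+c_2^\sigma+c_3^\sigma$, with $c_1+c_4=c_2+c_3$. Slopes in the ratio $3:4:5:6$ give $\sigma=3$.

Table 1. Local minimax exponents from Corollary 1. The last row is the usual benchmark.

| Design | Slopes at the crossing | $\sigma$ | $s=2$ | $s=3$ |
|---|---|---|---|---|
| Three equally spaced levels | $2:3:4$ | 2.91 | 0 | 0.013 |
| Three equally spaced levels | $1:2:3$ | 2 | 0 | 1/7 |
| Three equally spaced levels | $1:3:5$ | 1.53 | 0.094 | 0.210 |
| $2\times2$ | $3:4:5:6$ | 3 | 0 | 0 |
| Four levels, $3\times2$, or $2\times2\times2$ | any allowed by (C3) | 1 | 1/5 | 2/7 |
| Known link | | | 2/5 | 3/7 |

## 5. Discussion

When monotone mean curves cross once, the number of covariate levels determines how much smoothness is needed to learn the link. With three levels, the smoothness assumption is an identifying assumption. The lower bounds hold even when $V$ and the whole response family are known.

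The identification result extends to some designs without a common crossing. Suppose that a full factorial design has positive $\dot z_j$, that $X_2$ has at least four levels, and that $\beta_2$ has a single zero, which is interior and simple. Lemma 2 below does not use (2.1), so it applies within each stratum of the other covariates. It shows that $\tilde g^{-1}\circ g$ is affine on the index range of each stratum. Hence, $\theta$ is identified if the interiors of these ranges have a connected union.

Several cases remain open. For $m=d+1$, we have not decided identification at $s=\sigma$, or below $\sigma$ for the exceptional slopes. When $m>d+1$ and $\sigma>1$, our bounds do not match. Nonmonotone links, such as the one fitted by Lin et al. (2022), are not covered. Finally, (2.2) serves to establish attainability, and we make no claim about its computational cost.

## Supplementary Material

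Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\alpha=\min(1,s-1)$.

### S1. Coordinates at the crossing

Under (C3), $I=[z_m(-1),z_m(1)]$. We work on $u\ge u_*$, and put $w_+=z_m(1)-z_*$. The side $u\le u_*$ is treated identically, with $z_m(-1)-z_*$ in place of $w_+$.

Write $z=z_*+w_+w$, with $w\in[0,1]$. Define $\gamma_j$ by $z_j(u)=z_*+w_+\gamma_j(w)$ when $z_m(u)=z_*+w_+w$. Then $\gamma_j\in C^s[0,1]$, $\gamma_j(0)=0$, $\dot\gamma_j(0)=r_j$ and $\dot\gamma_j\ge c$. For $j<m$, the ratio $\gamma_j(w)/w$ extends continuously to $[0,1]$, with values in $(0,1)$.

Now set $w=e^{-t}$ and

$$
T_j(t)=-\log\gamma_j(e^{-t})=t-\log r_j+\varepsilon_j(t),\qquad t\ge0 .
$$

Then $T_m(t)=t$, and there are $\kappa>0$ and $C_0\ge1$ such that, for $j<m$,

$$
\kappa\le T_j(t)-t\le C_0,\qquad C_0^{-1}\le\dot T_j\le C_0,\qquad \|e^{\alpha t}\varepsilon_j\|_{C^s[0,\infty)}\le C_0. \tag{S.1}
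$$

For the last bound, Taylor's theorem shows that $w\mapsto\gamma_j(\lambda w)/\lambda-r_jw$ has $C^s[0,1]$ norm $O(\lambda^\alpha)$ for $0<\lambda\le1$. Taking $\lambda=e^{-t_0}$ gives $\|\varepsilon_j\|_{C^s[t_0,t_0+1]}=O(e^{-\alpha t_0})$.

These bounds are uniform on $\mathcal N_\eta$ for small $\eta$. Indeed, bounded sets of $C^s$ are relatively compact in $C^1$, so $\beta\to\beta^0$ in $C^1$, uniformly on $\mathcal N_\eta$, as $\eta\to0$. Thus, each $z_m-z_j$ keeps a unique simple zero, (C3) persists, and $u_*$ and $r_j$ converge. The ratio $\{z_j(u)-z_*\}/\{z_m(u)-z_*\}$ also converges uniformly, because it is a ratio of averages of $\dot z_j$ and $\dot z_m$.

### S2. Proof of Proposition 1

(i) If $p$ is feasible in (3.1), the triangle inequality for the seminorm $(x'Qx)^{1/2}$ gives $1\le\sum_{j<m}|a_j|r_j^p$. The right side decreases strictly to zero, so $\sigma$ is at most the root of (3.2).

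Let $m=d+1$, and let $p$ be that root. The points $x_1,\dots,x_d$ form a basis, so we can choose $b$ with $|x_j'b|=r_j^p$ and $a_jx_j'b\ge0$ for $j<m$. Then $x_m'b=1$, and $Q=bb'$ is feasible. Finally, $\sum a_j=1$ and $\sum a_jr_j=1$. Because $r_j<1$ for $j<m$, some $a_j$ is negative. Hence $\sum|a_j|r_j>1$, and the root exceeds one.

(ii) By (C3), $\dot\beta_k(u_*)\ne0$ for $k\ge2$. For an integer $\nu\le N$, choose integers $0\le n_k<|\mathcal X_k|$ with sum $\nu$, and a subgrid that contains $x_m$ and has $n_k+1$ levels in coordinate $k$. The tensor divided difference on this subgrid gives nonzero weight to each of its points, and annihilates polynomials of total degree less than $\nu$.

This divided difference is a positive multiple of an average of the corresponding mixed derivative over the convex hull of the subgrid, where $x'\dot\beta(u_*)>0$. Its value on $x\mapsto\{x'\dot\beta(u_*)\}^q$ is therefore a nonzero multiple of $q(q-1)\cdots(q-\nu+1)$.

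Taking $\nu=2$ proves both parts of (C4). Taking $\nu=3$ and $q=2p>2$ shows that $r_j^{2p}$ cannot equal $x_j'Qx_j$ for all $j$. Hence $\sigma=1$. ∎

### S3. A weighted inequality and stability

The next lemma is an estimate of Carleman type. Its diagonal multipliers are analogous to the scalings used in robust control (Doyle (1982)).

**Lemma 1.** *Let $\theta^0$ satisfy* (C3) *and* (C4), *and let $p>\sigma$. There are $\eta,C>0$ such that, for every $\theta\in\mathcal N_\eta$ and every bounded measurable $F:[0,\infty)\to\mathbb R$ with bounded support,*

$$
\int_0^\infty F(t)^2e^{2pt}\,dt\le C\int_0^\infty\big|\Pi\big(F\{T_j(t)\}\big)_{j\le m}\big|^2e^{2pt}\,dt .
$$

*Proof.* Write $r_j^0$ for the slope ratios at $\theta^0$.

*Step 1: multipliers.* Consider the open convex set

$$
\mathcal V=\Big\{v\in\mathbb R^m:\ \sum_jv_jy_j^2<0\ \text{ for all } y\in\mathcal L\setminus\{0\}\Big\}.
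$$

Write $y\in\mathbb R^m$ as $y^0+\Pi y$, with $y^0\in\mathcal L$. For $v$ in a compact subset of $\mathcal V$,

$$
\sum_jv_jy_j^2\le-c|y^0|^2+C|y^0||\Pi y|+C|\Pi y|^2\le C|\Pi y|^2. \tag{S.2}
$$

The convex cone $\mathcal K=\{(x_j'Qx_j)_j:Q\succeq0\}$ is closed, because $\sum_jx_j'Qx_j\ge c\operatorname{tr}Q$. It contains $(y_j^2)_j$ for every $y\in\mathcal L$. For $q\ge p$, it does not contain $((r_j^0)^{2q})_j$. Separation gives a vector $v$ that is nonpositive on $\mathcal K$ and satisfies $\sum_jv_j(r_j^0)^{2q}>0$. Subtracting a small constant from each $v_j$ preserves this inequality and puts $v$ in $\mathcal V$.

Let $A=1+\sum_ja_j^2$. By (C4) and the Cauchy–Schwarz inequality, $\bar v=(-A,\dots,-A,1)$ belongs to $\mathcal V$. Choose $\bar p>p$ such that

$$
mAC_0e^{-2\bar p\kappa}\le1/2. \tag{S.3}
$$

Because $r_j^0\le e^{-\kappa}$ for $j<m$, we have $\sum_j\bar v_j(r_j^0)^{2\bar p}\ge1/2$. The requirements on $v$ are convex in $v$ and open in $q$. A partition of unity therefore gives a continuous map $v:[p,\bar p]\to\mathcal V$ and a constant $c_*\in(0,1/2]$ with

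$$
v(\bar p)=\bar v,\qquad \sum_jv_j(q)(r_j^0)^{2q}\ge2c_*\quad\text{for } p\le q\le\bar p. \tag{S.4}
$$

*Step 2: the weight.* Let $q(t)$ equal $\bar p$ on $[0,M]$, equal $p$ on $[2M,\infty)$, and be linear in between. Put $\Phi(t)=\int_0^tq$. Apply (S.2) with $v=v\{q(t)\}$ and $y_j=F\{T_j(t)\}$, multiply by $e^{2\Phi(t)}$, and integrate. Substituting $\tau=T_j(t)$ in the $j$th term gives

$$
\int_0^\infty S(\tau)F(\tau)^2e^{2\Phi(\tau)}d\tau\le C\int_0^\infty\big|\Pi\big(F\{T_j(t)\}\big)_j\big|^2e^{2\Phi(t)}dt, \tag{S.5}
$$

where, with $t_j=T_j^{-1}(\tau)$,

$$
S(\tau)=\sum_{j:\,T_j(0)\le\tau}v_j\{q(t_j)\}\,\frac{e^{2\Phi(t_j)-2\Phi(\tau)}}{\dot T_j(t_j)} .
$$

If $\tau\le M$, the term $j=m$ equals one, and each other term is at least $-AC_0e^{-2\bar p\kappa}$. Hence $S(\tau)\ge1/2$ by (S.3).

If $\tau>M>C_0$, all terms are present. By (S.1), $\tau-t_j=-\log r_j+O(e^{-\alpha M})$ and $\dot T_j(t_j)=1+O(e^{-\alpha M})$. Moreover, $q$ varies by $O(1/M)$ on $[t_j,\tau]$. It follows that

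$$
S(\tau)-\sum_jv_j\{q(\tau)\}(r_j^0)^{2q(\tau)}\to0
$$

uniformly in $\tau>M$ and $\theta\in\mathcal N_\eta$, as $M\to\infty$ and $\eta\to0$. By (S.4), we can fix $M$ and $\eta$ so that $S\ge c_*$ everywhere. Because $\Phi(t)-pt$ is bounded, (S.5) proves the lemma. ∎

**Lemma 2.** *In the setting of Lemma 1, let $\sigma<p<s$ and $L_1>0$. There are $\eta,\delta_0,C>0$ with the following property. If $\theta\in\mathcal N_\eta$, $\|f\|_{C^s(I)}\le L_1$, and $\sup|Rf|\le\delta$ with $0<\delta\le\delta_0$, then*

$$
\|f-\ell\|_{L^2(I)}\le C\delta^{1-p/s},
$$

*where $\ell$ is the tangent line of $f$ at $z_*$.*

*Proof.* Because $R\ell=0$, we may assume $\ell=0$. Work on one side of $z_*$, and regard $f$ as a function of $w\in[0,1]$. Put $h=\delta^{1/s}$. Taylor's theorem gives $f(w)=\pi(w)+O(w^s)$, with $\pi(w)=\sum_{2\le k<s}b_kw^k$. Let $\bar b=\max_k|b_k|h^k$, with $\bar b=0$ if $s\le2$.

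On $[0,h]$, we have $|\gamma_j(w)-r_jw|\le Ch^{1+\alpha}$ and $|\dot\pi|\le C\bar b/h$. Hence $f\{\gamma_j(w)\}=\pi(r_jw)+O(h^\alpha\bar b+h^s)$. Applying $\Pi$ gives

$$
\sup_{0\le w\le h}\Big|\sum_{2\le k<s}b_kw^k\,\Pi(r_j^k)_j\Big|\le C(h^\alpha\bar b+h^s).
$$

By (C4), each $|\Pi(r_j^k)_j|$ is bounded below for small $\eta$. Equivalence of norms on polynomials of bounded degree then yields $\bar b\le C(h^\alpha\bar b+h^s)$. For small $\delta_0$, it follows that $|f|\le Ch^s$ on $[0,h]$.

Let $F(t)=f(e^{-t})\mathbf 1(e^{-t}\ge h)$. This truncation changes each value by at most $C\delta$, so $|\Pi(F\circ T_j)_j|\le C\delta$. The same vector vanishes for $t>\log(1/h)$, because $T_j(t)\ge t$. Lemma 1 gives

$$
\int_h^1f(w)^2dw\le\int_0^\infty F(t)^2e^{2pt}dt\le C\delta^2h^{-2p}=C\delta^{2(1-p/s)}.
$$

The interval $[0,h]$ contributes at most $C\delta^2$. ∎

### S4. Proofs of Theorems 1(i) and 2(i)

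For Theorem 1(i), let $\tilde\theta$ have the same regression function as $\theta$. Apply Lemma 2 with $\theta^0=\theta$ and $f=\tilde g^{-1}\circ g$, and let $\delta\to0$. Then $f$ is affine and increasing on $I$, and $\tilde z_j=f(z_j)$. By (2.1), $f$ is the identity. Because the $x_j$ span $\mathbb R^d$, $\tilde\beta=\beta$. ∎

Put $\delta_n=(\log n/n)^{s/(2s+1)}$, $\hat z_j=x_j'\hat\beta$ and $\Delta_j=\hat g\circ\hat z_j-g\circ z_j$.

**Lemma 3.** *Under* (C1) *and* (C2), *$\max_j\sup|\Delta_j|\le C\delta_n$ with probability tending to one, uniformly over $\Theta(s,L)$ and the allowed distributions.*

*Proof.* By Chernoff's inequality, with probability tending to one, every cell contains at least $cn/B_n$ observations. Conditionally on the covariates, Bernstein's inequality and a union bound give $D_n(\theta)\le C(B_n\log n/n)^{1/2}\le C\delta_n$, again with probability tending to one. By (2.2), every cell average of $\Delta_j$ is then $O(\delta_n)$. By continuity, each bin contains a point where $|\Delta_j|\le C\delta_n$.

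Given $u$, choose $\lceil s\rceil$ such points from alternate bins within $C/B_n$ of $u$. The function $\Delta_j$ is bounded in $C^s$, so its Taylor polynomial at $u$, of degree $\lceil s\rceil-1$, is $O(\delta_n+B_n^{-s})=O(\delta_n)$ at these points. The points are at least $2/B_n$ apart, so Lagrange interpolation gives the same bound at $u$. ∎

For Theorem 2(i), work on the event in Lemma 3, and let $f=\hat g^{-1}\circ g$. This function is bounded in $C^s(I)$, and $|f(z_j)-\hat z_j|\le L|\Delta_j|$. Because $(\hat z_j(u))_j\in\mathcal L$,

$$
\sup|Rf|\le C\delta_n. \tag{S.6}
$$

Take $p'\in(\sigma,p)$, and put $e_n=\delta_n^{1-p'/s}=o(n^{-(s-p)/(2s+1)})$. Lemma 2 gives $\ell(z)=\ell_0+\ell_1z$, with $\ell_1>0$ and $\|f-\ell\|_2\le Ce_n$. Because $\dot z_j\ge c$, we also have $\|\hat z_j-\ell_0-\ell_1z_j\|_2\le Ce_n$.

The first constraint in (2.1) now gives $|\ell_0|\le Ce_n$, and the second gives $|\ell_1-1|\le Ce_n$. Therefore $\|\hat z_j-z_j\|_2\le Ce_n$ for all $j$, and $\|\hat\beta-\beta\|_2\le Ce_n$. Finally,

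$$
|\hat g(z)-g(z)|=|\hat g(z)-\hat g\{f(z)\}|\le L|z-f(z)|,
$$

so $\|\hat g-g\|_2\le Ce_n$. ∎

### S5. Proofs of the lower bounds and Corollary 1

**Lemma 4.** *Let $\theta\in\Theta(s,L_1)$, with $L_1<L$, and let $\|\phi\|_{C^s(I)}$ be sufficiently small. There are an increasing affine map $\ell$ and a parameter $\theta_\phi=(\tilde g,\tilde\beta)\in\Theta(s,L)$ such that*

$$
\tilde z_j=\ell\{z_j+\phi(z_j)-(R\phi)_j\},\qquad \tilde g[\ell\{z+\phi(z)\}]=g(z)\quad(z\in I). \tag{S.7}
$$

*On bounded sets, $\ell-\mathrm{id}$, $\tilde g-g$ and $\tilde\beta-\beta$ are $O(\|\phi\|_{C^s})$. Moreover,*

$$
|\tilde g\{\tilde z_j(u)\}-g\{z_j(u)\}|\le C|R\phi(u)|. \tag{S.8}
$$

*In particular, $\theta$ is not identified if some $\psi\in C^s(I)$ satisfies $R\psi=0$ and is not affine on the range of some $z_j$.*

*Proof.* Extend $\phi$ to $\mathbb R$ with a comparable $C^s$ norm. The vector $(z_j+\phi(z_j)-(R\phi)_j)_j$ lies in $\mathcal L$ for every $u$. Choose $\ell$ to restore (2.1). Because $\mathcal L$ contains the constant vectors, the first equation in (S.7) defines $\tilde\beta$.

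The derivative of $H=\ell\circ(\mathrm{id}+\phi)$ differs from one by $O(\|\phi\|_{C^s})$ in $C^{s-1}(\mathbb R)$. Put $\tilde g=g\circ H^{-1}$. By the chain rule, $\theta_\phi\in\Theta(s,L_1+C\|\phi\|_{C^s})$, and the stated closeness holds. The Lipschitz bound for $\tilde g$ gives (S.8).

For the last claim, take $\phi=\epsilon\psi$ with $\epsilon$ small. The regression functions agree by (S.8). If $\tilde\beta=\beta$, then (S.7) forces $\psi$ to be affine on the range of every $z_j$. ∎

Under (C3), call $\psi:I\to\mathbb R$ a *null function of order $p$* if it vanishes for $z\le z_*$, does not vanish identically in any neighborhood of $z_*$, and satisfies

$$
R\psi=0,\qquad \|\psi\|_{(p)}:=\big\|e^{pt}\psi(z_*+w_+e^{-t})\big\|_{C^s[0,\infty)}<\infty .
$$

The function $(z-z_*)_+$ is a null function of order one, because for each $u$ all the $z_j(u)$ lie on the same side of $z_*$.

For any $\phi$ that vanishes for $z\le z_*$,

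$$
\|\phi\|_{C^s(I)}\le C\|\phi\|_{(s)}. \tag{S.9}
$$

Indeed, if $\|\phi\|_{(s)}\le1$, the derivative of order $k<s$ in the variable $w$ is $O(w^{s-k})$, and the highest derivative has a uniformly bounded Hölder seminorm on the intervals $[w/2,w]$. For pairs $w'<w/2$, the size bound gives the Hölder bound.

The next proof starts with a classical argument for locating zeros of exponential polynomials (Moreno (1973); Avellar and Hale (1980)).

**Lemma 5.** *Assume* (C3), *$m=d+1$ and $x_m=\sum_{j<m}a_jx_j$. If the numbers $\log r_j$, $j<m$, are rationally independent, then there is a null function of every order $p\in[1,\sigma)$.*

*Proof.* By Kronecker's theorem, $\{(r_j^{i\tau})_{j<m}:\tau\in\mathbb R\}$ is dense in the torus. Choose $\tau_k$ with $a_jr_j^{i\tau_k}\to|a_j|$ for all $j<m$. The entire functions $\zeta\mapsto1-\sum a_jr_j^{\zeta+i\tau_k}$ converge locally uniformly to $1-\sum|a_j|r_j^\zeta$, which is nonconstant and vanishes at $\sigma$. Hurwitz's theorem gives $\rho\in\mathbb C$ with

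$$
\sum_{j<m}a_jr_j^\rho=1,\qquad \operatorname{Re}\rho>\max(p,\sigma-\alpha).
$$

Here $\mathcal L=\{y:y_m=\sum_{j<m} a_jy_j\}$. In the variable $t$, the equation $R\psi=0$ therefore reads $\Psi=\mathcal A\Psi$, where $\mathcal AF=\sum_{j<m}a_jF\circ T_j$.

Put $q=\operatorname{Re}\rho+\alpha>\sigma$, and let $\mathcal B$ be the Banach space of complex functions with norm $\|e^{qt}F\|_{C^s[M,\infty)}$. With $H=e^{qt}F$,

$$
e^{qt}\mathcal AF=\sum_{j<m}a_jr_j^q\,e^{-q\varepsilon_j}\,H\circ T_j .
$$

By (S.1), each $T_j$ maps $[M,\infty)$ into itself, and differs there from a translation by $O(e^{-\alpha M})$ in $C^s$. The chain and product rules give

$$
\|\mathcal A\|_{\mathcal B\to\mathcal B}\le\{1+O(e^{-\alpha M})\}\sum_{j<m}|a_j|r_j^q<1
$$

for large $M$. Also by (S.1),

$$
G:=\mathcal Ae^{-\rho t}-e^{-\rho t}=e^{-\rho t}\sum_{j<m}a_jr_j^\rho\big(e^{-\rho\varepsilon_j}-1\big)\in\mathcal B .
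$$

Hence $\Psi=e^{-\rho t}+\sum_{k\ge0}\mathcal A^kG$ solves $\Psi=\mathcal A\Psi$ on $[M,\infty)$.

Because $T_j(t)\ge t+\kappa$, the function $\mathcal A\Psi$ is defined and of class $C^s$ on $[(M-\kappa)_+,\infty)$. It extends $\Psi$ and solves the equation there. Finitely many such steps extend $\Psi$ to $[0,\infty)$.

The operator $\mathcal A$ is real, and as $t\to\infty$,

$$
\operatorname{Re}\Psi(t)=e^{-t\operatorname{Re}\rho}\{\cos(t\operatorname{Im}\rho)+o(1)\}.
$$

Thus $\psi(z_*+w_+e^{-t})=\operatorname{Re}\Psi(t)$, extended by zero for $z\le z_*$, is a null function of order $p$. ∎

*Proof of Theorem 1(ii).* Lemma 5 gives a null function of order $s$. It belongs to $C^s(I)$ by (S.9), and it is not affine on $I$, the range of $z_m$. Apply Lemma 4. ∎

*Proof of Theorem 2(ii).* If $p=1$, take $\theta=\theta^0$ and $\psi=(z-z_*)_+$. Otherwise, replace $\beta^0(u)$ by $\beta^0(u)+(u-u_*)\xi$, and restore (2.1) by an affine map of the index. For almost every sufficiently small $\xi\in\mathbb R^d$, the resulting $\theta$ lies in $\mathcal N_{\eta/2}\cap\Theta(s,L_1)$ for some $L_1<L$, satisfies (C3), and has rationally independent $\log r_j$. Its critical exponent exceeds $p$, because the root of (3.2) is continuous in the slopes. Lemma 5 then supplies a null function $\psi$ of order $p$.

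Let $\chi$ be smooth, equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. Put $h=n^{-1/(2s+1)}$. Define $\phi_h=0$ for $z\le z_*$, and

$$
\phi_h(z)=\epsilon h^{s-p}\chi(t+\log h)\psi(z)\qquad\text{for } z=z_*+w_+e^{-t}.
$$

Because $p\le s$, the function $\tau\mapsto e^{(s-p)\tau}\chi(\tau)$ has a finite $C^s(\mathbb R)$ norm. Hence $\|\phi_h\|_{(s)}\le C\epsilon\|\psi\|_{(p)}$, uniformly in $h$. For a small fixed $\epsilon$, (S.9) and Lemma 4 give an alternative $\theta_{\phi_h}$. Its curves still meet at $u_*$, so it lies in $\mathcal N_\eta$.

The difference $\phi_h-\epsilon h^{s-p}\psi$ is $O(h^s)$, and vanishes unless $0\le z-z_*\le Ch$. Because $R\psi=0$,

$$
|R\phi_h(u)|\le Ch^s\,\mathbf 1(0\le u-u_*\le Ch). \tag{S.10}
$$

By (S.8), (C1) and (C5), the Kullback–Leibler divergence between the two sample distributions is at most $Cnh^{2s+1}=C$.

It remains to separate the parameters. Fix a small interval $J$ around $z_*$ that lies in both index ranges. As $h\to0$, $\phi_h/(\epsilon h^{s-p})\to\psi$ uniformly, and $\psi$ is not affine on $J$. The $L^2(J)$ distance from $\phi_h$ to the affine functions is therefore at least $ch^{s-p}$ for large $n$. Consequently,

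$$
\|\ell\circ(\mathrm{id}+\phi_h)-\mathrm{id}\|_{L^2(J)}\ge ch^{s-p}.
$$

By (S.7) and $\dot{\tilde g}\ge1/L$, this gives $\|\tilde g-g\|_{L^2(J)}\ge ch^{s-p}$. By (S.7) and (S.10), it also gives $\|\tilde z_m-z_m\|_2\ge ch^{s-p}-Ch^s$, and hence $\|\tilde\beta-\beta\|_2\ge ch^{s-p}$ for large $n$.

Every test between two laws with divergence at most $C$ has maximal error probability at least $e^{-C}/4$ (Tsybakov (2009, Theorem 2.2)). Both lower bounds follow. ∎

*Proof of Remarks 1 and 2.* Let $x=\sum_j\lambda_jx_j$ be a convex combination, and put $z=x'\beta(u)$. By (S.7), the two regression functions differ at $(x,u)$ by at most

$$
C\Big|\sum_j\lambda_j\phi_h\{z_j(u)\}-\phi_h(z)\Big|+C|R\phi_h(u)| .
$$

For $\psi=(z-z_*)_+$, we have $\sum_j\lambda_j\psi(z_j)=\psi(z)$. The display is therefore bounded as in (S.10), and the divergence bound is unchanged. This proves Remark 1.

For $p<s$, the coefficients of $\ell$ are smooth functions of the first two moments of the perturbed curves. Hence $(\tilde\beta-\beta)/(\epsilon h^{s-p})$ converges uniformly to a function $b$, for which $x_m'b$ is $\psi(z_m)$ plus an affine function of $z_m$. Thus $b\ne0$. If $\int\omega'b\ne0$, the two values of $\int\omega'\beta$ differ by at least $ch^{s-p}$, which proves Remark 2. ∎

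*Proof of Corollary 1.* Let $x_m$ be the corner of the grid that maximizes $x'\dot\beta(u_*)$. Every nonzero term of $z_m(u)-z_j(u)=\sum_{k\ge2}(x_{mk}-x_{jk})\beta_k(u)$ has the sign of $u-u_*$ and a positive derivative at $u_*$. Hence (C3) holds.

If $N=1$, then $m=d$ and $R=0$, so Lemma 4 applies with $\psi(z)=z^2$. If $N=2$, then $m=d+1$. The remaining claims follow from Proposition 1 and Theorems 1 and 2. ∎

### S6. Proof of Theorem 3

Label the levels so that $z_2=(1-\lambda)z_1+\lambda z_3$, with $0<\lambda<1$. Then $|Rf|$ is a constant multiple of $|\mathcal Df|$, where

$$
\mathcal Df=f(z_2)-(1-\lambda)f(z_1)-\lambda f(z_3).
$$

(i) Reversing the labels if necessary, we have $z_1<z_2\le z_3-\kappa$ for some $\kappa>0$. For $z\le z_3(-1)$, let $\psi$ be a nonzero smooth function with compact support in the open interval from $z_2(-1)$ to $\min\{z_3(-1),z_2(1)\}$. Extend it to the right, in finitely many steps of length $\kappa$, by

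$$
\psi(z_3)=\lambda^{-1}\{\psi(z_2)-(1-\lambda)\psi(z_1)\}.
$$

The right side vanishes for $u$ near $-1$, so $\psi$ vanishes near $z_3(-1)$. By induction over the steps, $\psi\in C^s(I)$ and $\mathcal D\psi=0$. On the range of $z_2$, it vanishes on an interval but not identically, so it is not affine there. Apply Lemma 4.

(ii) Write $J=[A,B]$. Each $z_j$ maps $[u_1,u_2]$ onto $J$. Let $\ell_n$ be the affine function that agrees with $f=\hat g^{-1}\circ g$ at $A$ and $B$, and put $f_0=f-\ell_n$. Then $f_0$ has a bounded Lipschitz constant and vanishes at $A$ and $B$. The proof of (S.6) used only Lemma 3, so $|\mathcal Df_0|\le\delta:=C\delta_n$ with probability tending to one.

Consider the nonnegative concave function

$$
H(z)=\log\{1+(z-A)/\delta\}+\log\{1+(B-z)/\delta\},\qquad z\in J.
$$

For $u\in[u_1,u_2]$, let $\varrho$ be the distance from $z_2(u)$ to $\{A,B\}$. Because the zeros are simple and consecutive, $|z_1-z_2|$ and $|z_3-z_2|$ lie between $c\varrho$ and $C\varrho$. If $\varrho\ge\delta$, then $-\ddot H\ge c/\varrho^2$ between $z_1$ and $z_3$. Taylor's theorem gives $\mathcal DH(u)\ge c_*>0$, with $c_*$ independent of $\delta$.

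For either sign, let $W=\pm f_0-2\delta H/c_*$. If $W$ attains its maximum over $J$ at $z_2(u)$, then $\mathcal DW(u)\ge0$. However, $\mathcal DW(u)\le-\delta$ whenever $\varrho\ge\delta$. The maximum is therefore attained within $\delta$ of an endpoint, where $W\le C\delta$. Hence

$$
\sup_J|f_0|\le C\delta+C\delta\sup_JH\le C\delta\log(1/\delta).
$$

The result follows from $|\hat g\circ\ell_n-g|\le L|f_0|$. ∎
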